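# A SHORT PROOF OF THE EQUILIBRIUM OF THE SOURCE IDENTIFICATION GAME WITH KNOWN STATISTICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the Nash equilibrium of Barni's asymptotic source identification game, for memoryless sources on a finite alphabet and an analyst limited to first order statistics. The proof compares the optimum attack with an attack carried out block by block. It covers every distortion constraint preserved by concatenation, including those given by additive, $L_p$ and edit distances. For additive distances, such as the Hamming distance, repeating a single block gives the payoff. Neither proof needs Sanov's theorem, the law of large numbers, a transportation argument or the continuity of an optimized exponent. For a completely arbitrary distance, we show that the equilibrium can fail, but only for countably many values of the false positive exponent.

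## 1. INTRODUCTION

The source identification game, introduced by Barni [1] and developed in [2–5], models a forensic test on data that an adversary may have altered. Its main theorem states that Hoeffding's test [6] and the attack that minimizes the test statistic form a Nash equilibrium in terms of error exponents. A second theorem gives the payoff under the Hamming distance.

The argument in [1] follows Merhav and Sabbag [7] and rests on an inclusion: every competing test accepts whatever Hoeffding's test accepts. The inclusion is immediate if competitors must have false positive probability at most $2^{-\lambda n}$ at every length $n$, as in [2–4]. In that variant, however, Hoeffding's test is only shown to meet the constraint asymptotically. In the game of [1], all tests face the same constraint on the exponent, and the inclusion is false (section 3.4).

The usual remedy is to lower the threshold by $\delta$, approximate optimal distributions by types, evaluate the exponent by Sanov's theorem, and show that nothing is lost as $\delta\to0$. See [8] for a recent argument of this kind in a related Hamming model. A streamlined analysis of Hoeffding's test appears in [9], but it has no adversary and keeps the false positive level constant.

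In this paper we replace those steps with one observation: an adversary who succeeds on blocks of length $m$ can attack a long sequence one block at a time. This proves the equilibrium without evaluating its exponent. The underlying device, supermultiplicativity combined with convexity, is the Ruelle–Lanford approach to large deviations [10], which Cerf and Petit used for a short proof of Cramér's theorem [11]. Our contribution is its application to the game, for which we know no earlier source.

The distance is left unspecified in the main theorem of [1]. We ask that the per-letter constraint be preserved by concatenation, and we show that the statement is false without some hypothesis on the distance. The two proofs occupy sections 3.1 and 3.2 and do not depend on the later sections.

## 2. NOTATION AND DEFINITIONS

Let $X$ and $Y$ be memoryless sources on a finite alphabet $\mathcal X$. Their distributions $P_X$ and $P_Y$ may have arbitrary supports, and the same symbols denote the product measures. Logarithms are in base 2, with $-\log 0=\infty$.

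The type $\hat P_{x^n}$ of a sequence $x^n$ is its empirical distribution. A type class is the set of all sequences of length $n$ with a given type. There are at most $N_n=(n+1)^{|\mathcal X|}$ such classes. With $\mathcal D$ denoting the Kullback-Leibler divergence, we write

$$I(x^n)=\mathcal D(\hat P_{x^n}\|P_X).$$

Since $t\log t$ is convex, $\mathcal D$ is convex in its first argument.

### 2.1. Game theory

Consider a zero-sum game in which the first player maximizes a payoff $u$ and the second minimizes it. A profile $(s_1^*,s_2^*)$ is a Nash equilibrium with payoff $v$ exactly when

$$u(s_1,s_2^*)\le v\le u(s_1^*,s_2)\qquad\text{for all } s_1,s_2. \tag{1}$$

Indeed, (1) forces $u(s_1^*,s_2^*)=v$, and then says that neither player gains by deviating alone.

## 3. SOURCE IDENTIFICATION WITH KNOWN SOURCE

The Forensics Analyst (FA) chooses a region $\Lambda_0$ of sequences to accept as coming from $X$. The adversary (AD) applies a map $f$ to the output of $Y$. A strategy specifies a region or a map for every length $n$. The error probabilities are

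$$P_{fp}=P_X(x^n\notin\Lambda_0),\qquad P_{fn}=P_Y(f(y^n)\in\Lambda_0).$$

As in [5], we define their exponents $\varepsilon_{fp}$ and $\varepsilon_{fn}$ by $\liminf_n-\frac1n\log(\cdot)$. This gives every profile a payoff and agrees with the limits in [1] whenever they exist. Fix $\lambda>0$, $D\ge0$ and a distortion function $d\geq 0$ with $d(y^n,y^n)=0$.

**Definition 1** ([1]). *The game $SI_{ks}^\infty$ with limited resources has payoff $u=\varepsilon_{fn}$, maximized by the FA, and strategy sets*

$$\mathcal S_{FA}=\{\Lambda_0:\ \Lambda_0\text{ is a union of type classes},\ \varepsilon_{fp}\ge\lambda\},$$

$$\mathcal S_{AD}=\{f:\ d(y^n,f(y^n))\le nD\ \text{ for all }y^n\}.$$

**Definition 2.** *The distortion constraint is preserved by concatenation if, for all $k,m$ and all blocks $\mathbf y_j,\mathbf z_j\in\mathcal X^m$,*

$$d(\mathbf y_j,\mathbf z_j)\le mD\ \ (1\le j\le k)\quad\Longrightarrow\quad d(\mathbf y_1\cdots\mathbf y_k,\ \mathbf z_1\cdots\mathbf z_k)\le kmD. \tag{2}$$

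Condition (2) holds whenever $d$ is subadditive under concatenation. This includes all additive distortions $\sum_i\rho(y_i,z_i)$, the $L_p$ distances for $1\le p\le\infty$, and the edit distance. It also holds for the peak constraint $\max_i\rho(y_i,z_i)\le D$.

### 3.1. Equilibrium point

Let $\lambda_n=\lambda-\frac1n\log N_n$. The profile proposed in [1] is

$$\Lambda_0^*=\{x^n: I(x^n)<\lambda_n\},\qquad f^*(y^n)=\arg\min_{z^n:\,d(y^n,z^n)\le nD}I(z^n), \tag{3}$$

with ties broken arbitrarily. The sequences that the AD can move into $\Lambda_0^*$ form the set

$$\Gamma_n=\{y^n: I(f^*(y^n))<\lambda_n\}.$$

The only estimate we need is the textbook one for a single type class [12], whose proof we recall.

**Lemma 1.** *If $T\subseteq\mathcal X^n$ is the class of type $Q$, then for every distribution $P$,*

$$N_n^{-1}\,2^{-n\mathcal D(Q\|P)}\le P(T)\le2^{-n\mathcal D(Q\|P)}.$$

*Proof.* Comparing the probabilities of each sequence in $T$ gives $P(T)=Q(T)2^{-n\mathcal D(Q\|P)}$. Put $k_a=nQ(a)$. The class with letter counts $(j_a)$ has $Q$-probability $n!\,n^{-n}\prod_a k_a^{j_a}/j_a!$, and each factor is largest at $j_a=k_a$. So $T$ is the most likely class under $Q$, and $N_n^{-1}\le Q(T)\le1$. □

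**Theorem 1.** *If the distortion constraint is preserved by concatenation, then $(\Lambda_0^*,f^*)$ is a Nash equilibrium of the game in definition 1, with payoff*

$$v=\inf_{m\ge1}-\frac1m\log P_Y(\Gamma_m).$$

*Proof.* By lemma 1, the region $\Lambda_0^*$ has $P_{fp}\le N_n2^{-n\lambda_n}=N_n^2\,2^{-n\lambda}$, so it belongs to $\mathcal S_{FA}$. An attack can succeed against it only on $\Gamma_n$. Hence $u(\Lambda_0^*,f)\ge v$ for all $f\in\mathcal S_{AD}$.

Now fix $\Lambda_0\in\mathcal S_{FA}$ and a block length $m$. A type class of length $n$ on which $I<\lambda_m$ has $P_X$-probability at least $N_n^{-1}2^{-n\lambda_m}$. Since $\lambda_m<\lambda\le\varepsilon_{fp}$, this exceeds $P_{fp}$ for large $n$, so the class cannot be rejected. Thus

$$\{x^n:I(x^n)<\lambda_m\}\subseteq\Lambda_0\qquad\text{for all large }n. \tag{4}$$

Let $n=km$, and let $y^n$ consist of $k$ blocks from $\Gamma_m$. Applying $f^*$ to each block gives a sequence $z^n$ that meets the distortion constraint, by (2). Its type is the average of the types of its blocks, so convexity gives

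$$I(f^*(y^n))\le I(z^n)<\lambda_m .$$

By (4) and the independence of the blocks, the profile $(\Lambda_0,f^*)$ therefore has

$$P_{fn}\ge P_Y(\Gamma_m)^k\qquad\text{for all large }k.$$

Hence $u(\Lambda_0,f^*)\le-\frac1m\log P_Y(\Gamma_m)$. As $m$ was arbitrary, $u(\Lambda_0,f^*)\le v$, and (1) holds. □

The theorem also shows that $\Lambda_0^*$ guarantees $P_{fn}\le2^{-nv}$ at every length and against every attack, with no polynomial factor.

### 3.2. Payoff at the equilibrium

As in [1], let $\Gamma^\infty$ be the set of types of the sequences in $\bigcup_n\Gamma_n$. This countable set need not contain a minimizer of the divergence, so we write the extremum in [1, theorem 2] as an infimum.

**Theorem 2.** *Let $d$ be additive, for instance the Hamming distance. At the equilibrium,*

$$\varepsilon_{fn}=\lim_{n\to\infty}-\frac1n\log P_{fn}=\inf_{P\in\Gamma^\infty}\mathcal D(P\|P_Y). \tag{5}$$

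*In particular, $\varepsilon_{fn}=0$ if $P_Y\in\Gamma^\infty$.*

*Proof.* Call the infimum $E$. Applying one permutation to both $y^n$ and $z^n$ changes neither $d(y^n,z^n)$ nor $I(z^n)$, so $\Gamma_n$ is a union of type classes. Lemma 1 gives $P_{fn}=P_Y(\Gamma_n)\le N_n2^{-nE}$.

Conversely, take $y^m\in\Gamma_m$ and $z^m=f^*(y^m)$. Sort the pairs $(y_i,z_i)$ by nondecreasing distortion, repeat the list periodically, and let $(y^n,z^n)$ be its first $n$ pairs. Because the cheapest pairs come first, $d(y^n,z^n)\le nD$.

The types of $y^n$ and $z^n$ converge to those of $y^m$ and $z^m$, and have the same supports for $n\ge m$, so their divergences converge too. In particular $I(z^n)\to I(z^m)<\lambda$, and hence $y^n\in\Gamma_n$ for large $n$. Applying lemma 1 to the class of $y^n$ gives

$$\limsup_{n\to\infty}-\frac1n\log P_Y(\Gamma_n)\le\mathcal D(\hat P_{y^m}\|P_Y).$$

Taking the infimum over $m$ and $y^m$ proves (5).¹ □

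If $P_Y$ lies outside the closure of $\Gamma^\infty$, then (5) is positive and $P_{fn}$ vanishes exponentially. If $P_Y$ has full support, then $\mathcal D(\cdot\|P_Y)$ is continuous and (5) is a minimum over that closure, which is the form stated in [3].

¹ The false positive exponent of $\Lambda_0^*$ is also a true limit. If no sequence of positive $P_X$-probability has $I\ge\lambda$, then $P_{fp}=0$ eventually, since the maximum of $I$ over such sequences is attained at a constant sequence and does not depend on $n$. Otherwise, pass from a type near $P_X$ to that constant sequence one letter at a time, within the support of $P_X$. Each step changes $I$ by $o(1)$, so some rejected class has $I=\lambda+o(1)$, and the limit is $\lambda$ by lemma 1.

### 3.3. Hamming distance and Bernoulli sources

The explicit description of $\Gamma_n$ in [1, lemma 2] was not needed above, but it is easily recovered. Two sequences of types $P$ and $Q$ can share the letter $a$ in at most $n\min\{P(a),Q(a)\}$ positions. Given the first sequence, we attain all these bounds by keeping that many copies of each letter and filling the other positions to obtain type $Q$. The least Hamming distance is therefore

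$$n-n\sum_a\min\{P(a),Q(a)\}=\frac n2\|P-Q\|_1 .$$

So $\Gamma_n$ consists of the sequences whose type is within $L_1$ distance $2D$ of an accepted type. It follows that the closure of $\Gamma^\infty$ is

$$K=\{P:\ \|P-Q\|_1\le2D\ \text{ for some }Q\text{ with }\mathcal D(Q\|P_X)\le\lambda\}.$$

Indeed, $K$ is compact and contains $\Gamma^\infty$. Conversely, if $D>0$, mixing both $P$ and $Q$ with a small amount of $P_X$ makes both inequalities strict. Rounding to types of large length, without enlarging supports, then gives points of $\Gamma^\infty$ arbitrarily near $P$. If $D=0$, then $P=Q$, and we mix and round them identically.

The discussion in [1] adds that $P_{fn}\to1$ when $P_Y\in\Gamma^\infty$. This holds if $P_X$ has full support. Choose $Q$ with $\mathcal D(Q\|P_X)<\lambda$ and $\|P_Y-Q\|_1\le2D$. If $D>0$, move $Q$ slightly towards $P_Y$ to make the second inequality strict. Types near $Q$ are eventually accepted, and by the law of large numbers they are within reach with probability tending to 1. If $D=0$, then $Q=P_Y$ and the law of large numbers applies directly.

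For Bernoulli sources $X\sim\mathcal B(p)$ and $Y\sim\mathcal B(q)$, the set $K$ is the interval $\{\nu:\mathcal D(\mathcal B(\nu)\|\mathcal B(p))\le\lambda\}$, widened by $D$ on each side within $[0,1]$. For $0<q<1$, the payoff is $\mathcal D(\mathcal B(p^*)\|\mathcal B(q))$, where $p^*$ is the point of $K$ nearest to $q$.

Bernoulli sources also show why the remarks following theorem 2 carry support assumptions, although the theorem itself does not:

- Let $p=1/2$, $q=1$, $D=1/4$ and $\lambda=\mathcal D(\mathcal B(3/4)\|\mathcal B(1/2))$. Then $P_Y\in K$, yet $P_{fn}=0$ for all $n$.
- Let $p=0$ and $q=D=1/2$. Then $P_Y\in\Gamma^\infty$, yet $P_{fn}\to1/2$.

### 3.4. Arbitrary distances and sources with memory

We finally examine what remains true without (2). The first point below is the known inclusion argument [2, 7]. We claim no simplification of it, and record it to cover the variant of the game used in [2–4].

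**Proposition 1.** *Let $X$ be memoryless, let $d$ be any distortion function, and let $Y$ be any source, possibly with memory.*

1. *At each length, $f^*$ maximizes $P_{fn}$ against $\Lambda_0^*$, and every union of type classes with $P_{fp}\le2^{-n\lambda}$ contains $\Lambda_0^*$.*
2. *For all but countably many $\lambda>0$, the profile (3) is a Nash equilibrium of the game in definition 1.*

*Proof.* The attack $f^*$ succeeds on all of $\Gamma_n$, and no attack succeeds elsewhere. Each class in $\Lambda_0^*$ has $P_X$-probability greater than $N_n^{-1}2^{-n\lambda_n}=2^{-n\lambda}$. This proves point 1.

For point 2, let $e(t)\in[0,\infty]$ be the exponent of $P_Y(I(f^*(y^n))<t)$. The function $e$ is nonincreasing and does not depend on $\lambda$. Since $\lambda_n<\lambda$, we have $u(\Lambda_0^*,f)\ge e(\lambda)$ for all $f$. Inclusion (4) holds with any fixed $t<\lambda$ in place of $\lambda_m$, so $u(\Lambda_0,f^*)\le e(t)$ for all $\Lambda_0\in\mathcal S_{FA}$. Thus (1) holds whenever $e$ is continuous at $\lambda$, and a monotone function has at most countably many discontinuities. □

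Exceptional values do occur, even for a permutation-invariant metric. Let $P_X$ be uniform on $\{0,1\}$, let $\lambda=1/2$ and $D=1$, and let $Y$ be memoryless with $\mathcal D(P_Y\|P_X)>1/2$. Let $t_n$ be the largest value of $I$ on $\Lambda_0^*$, with $t_n=0$ at the finitely many lengths where this set is empty. Binary types have spacing $1/n$ and the divergence ranges continuously over $[0,1]$, so $t_n\to\lambda$.

Put $S_n=\{x^n:I(x^n)\ge t_n\}$. Define the distance between distinct sequences to be $n$ if both lie in $S_n$, and $2n$ otherwise. This is a metric, and it lets the AD move freely inside $S_n$ and nowhere else.

For large $n$, every sequence outside $S_n$ already lies in $\Lambda_0^*$, and every sequence in $S_n$ can be moved to an accepted one with $I=t_n$. Hence $u(\Lambda_0^*,f^*)=0$. However, the region $S_n^c$ has $P_{fp}\le N_n2^{-nt_n}$, so it belongs to $\mathcal S_{FA}$. Against any attack it achieves

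$$P_{fn}=P_Y(S_n^c)\le N_n2^{-nc},\qquad c=\min_{Q:\,\mathcal D(Q\|P_X)\le1/2}\mathcal D(Q\|P_Y)>0 .$$

The FA gains by deviating, so (3) is not an equilibrium.

The admissible region $S_n^c$ does not contain $\Lambda_0^*$, and this fact does not involve $d$. The inclusion in [1, lemma 1] therefore fails under the constraint $\varepsilon_{fp}\ge\lambda$, whatever the distance.

## 4. CONCLUSIONS

For memoryless sources and a distortion constraint preserved by concatenation, the equilibrium of the limited-resources game follows from the probability of one type class, convexity, and the independence of blocks. For additive distances, periodic repetition of one block gives the payoff, with no assumption on supports. It would be interesting to know whether the block argument also shortens the analysis of games with training data [3] or with an adversary active under both hypotheses [5].
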